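\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\aref}[1]{\hyperref[#1]{A\ref*{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
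\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{A\ignorespaces}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{example*}{Example}

\begin{document}
\title{Smooth and polynomial exact penalties under equality constraints:\\ a characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which equality constraints admit a smooth exact penalty function for every cost, where the cost may also depend on unconstrained variables. Twice continuously differentiable exact penalties exist if and only if the feasible set is a $C^2$ manifold. For polynomial constraints, rational exact penalties such as Fletcher's augmented Lagrangian exist if and only if the constraint variety has no real singular point, and polynomial ones exist if and only if it has no complex singular point. In particular, a polynomial that is nonnegative on a nonsingular real variety of any dimension extends to a globally nonnegative polynomial, as Scheiderer showed for curves. If the feasible set is also compact, the polynomial penalty can be chosen so that its second-order critical points in the whole space are exactly those of the constrained problem.
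\end{abstract}

\section{Introduction}
Given smooth functions $f\colon\R^n\to\R$ and $h\colon\R^n\to\R^m$, we study the problem
\begin{equation}\label{eq:P}\tag{P}
\min_x f(x)\quad\textrm{subject to}\quad h(x)=0 .
\end{equation}
We write $\M=\{x\in\R^n:h(x)=0\}$, assumed nonempty, and $J(x)=\mathrm{D}h(x)$. An exact penalty turns~\eqref{eq:P} into a single unconstrained problem with the same solutions. Our aim is to find out when this can be done with a smooth function, and when it can be done with a polynomial.

The classical construction is the augmented Lagrangian of \citet{fletcher},
\begin{equation}\label{eq:fletcher}
f(x)-\inner{h(x)}{\lambda(x)}+\beta\norm{h(x)}^2,\qquad \lambda(x)=(J(x)^\top)^\dagger\nabla f(x).
\end{equation}
It is smooth and exact in a region around $\M$ where $J$ has full row rank (LICQ). \citet{geb} use it to compute $\varepsilon$-approximate second-order critical points of~\eqref{eq:P} in $\mathcal{O}(\varepsilon^{-3})$ iterations, and they end with two questions. The first is whether one can do without the region of regularity. The second concerns the linear system that defines $\lambda(x)$. On the Stiefel manifold, $\lambda$ can be replaced by a polynomial formula $\hat\lambda$ \citep{gao}. They ask which other manifolds allow such a replacement, and which guarantees survive it.

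We settle both questions for penalty functions in the sense of Definition~\ref{def:exact} below. Some regularity is unavoidable: a feasible set that is not a manifold rules out $C^2$ exact penalties, however they are built. Whether a polynomial formula exists is decided by the \emph{complex} solutions of $h=0$. The answer is positive for all orbits of compact linear groups and for almost every level set of a polynomial map. It is negative for the ordinary torus in $\R^3$. When it is positive and $\M$ is compact, the second-order guarantees survive, and they can be made to hold from every initial point.

The results are listed in Section~\ref{sec:contributions}, after the assumptions and definitions. Related work is reviewed in Appendix~\ref{sec:literature}.

\subsection{Assumptions}
The existence of an exact penalty depends on the set $\M$ and not on the equations chosen for it. If $\M$ is defined by polynomials, the following can always be arranged by appending redundant equations.
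\begin{assumption}\label{a:ideal}
The entries of $h$ are polynomials which generate the ideal $I$ of all real polynomials that vanish on $\M$.
\end{assumption}
Under~\aref{a:ideal}, the \emph{constraint variety} $\V=\{z\in\CC^n:h(z)=0\}$ is the Zariski closure of $\M$, so real points are Zariski dense in each of its irreducible components. For $z\in\V$ we have $\rank J(z)\le n-\dim_z\V$, and $z$ is \emph{nonsingular} if equality holds. The nonsingular points form a dense Zariski open subset of $\V$, and each lies on a single component. Near a real nonsingular point $x$, the set $\M$ is a smooth submanifold with tangent space $\ker J(x)$. See \citet[Chapter~3]{bcr}. We say that $\V$ is nonsingular if all its points are.

Throughout, submanifolds are embedded and without boundary, and their connected components may have different dimensions. Our constructions use the next assumption in place of~\aref{a:ideal}.
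\begin{assumption}\label{a:reg}
The set $\M$ is a smooth submanifold of $\R^n$, and $\T_x\M=\ker J(x)$ for all $x\in\M$.
\end{assumption}
This follows from LICQ on $\M$. It also follows from~\aref{a:ideal} if all real points of $\V$ are nonsingular. Under~\aref{a:reg}, $J$ is injective on normal spaces. A Taylor expansion at a nearest point of $\M$ then shows that each $p\in\M$ has a neighborhood on which
\begin{equation}\label{eq:eb}
\dist(x,\M)\le C\norm{h(x)}.
\end{equation}
The letter $C$ denotes constants whose value may change between occurrences. Compactness is needed only in Section~\ref{sec:landscape}.
\begin{assumption}\label{a:compact}
The set $\M$ is compact.
\end{assumption}

\subsection{Exact penalties}
\begin{definition}\label{def:exact}
Suppose $f_*=\inf_\M f>-\infty$. A function $g\colon\R^n\to\R$ is an exact penalty for $f$ on $\M$ if $g=f$ on $\M$ and $g>f_*$ outside $\M$.
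\end{definition}
Such a function has the same infimum and the same global minimizers as~\eqref{eq:P}. The definition imposes no formula on $g$, and no growth rate away from $\M$.

A penalty method for given constraints should still apply when the cost involves further variables that do not occur in them. This is the case for~\eqref{eq:fletcher}, and we make it part of the question.
\begin{definition}\label{def:admits}
The set $\M$ admits exact penalties of a given class if, for every $k\ge0$, every polynomial that is bounded below on $\M\times\R^k$ has an exact penalty of that class on $\M\times\R^k$.
\end{definition}
We consider $C^r$ functions, rational functions and polynomials. By a \emph{rational} function we always mean a quotient of polynomials whose denominator has no real zero.

\begin{example*}[The torus]
The irreducible quartic $h(x)=(\norm{x}^2+3)^2-16(x_1^2+x_2^2)$ defines a torus of revolution in $\R^3$ and generates its ideal. The torus is compact and satisfies LICQ. The minimizers of $f(x)=\norm{x-(2,0,0)}^2$ on it form the circle $x_2=0$, $(x_1-2)^2+x_3^2=1$, along which $\nabla h=8x_1\nabla f$. A polynomial exact penalty would have the form $f-qh$, with zero gradient on this circle. Hence $8x_1q=1$ on the circle, and therefore on its complexification. This fails at $(0,0,\mathrm{i}\sqrt3)$, which is a singular point of $\V$. So this problem has no polynomial exact penalty of any degree.
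\end{example*}

\subsection{Contributions}\label{sec:contributions}
Our main result is the following characterization.
\begin{theorem}\label{thm:main}
Under~\aref{a:ideal}, the following hold.
\begin{enumerate}
\item[(a)] For $2\le r\le\infty$, $\M$ admits $C^r$ exact penalties if and only if it is a $C^r$ submanifold.
\item[(b)] $\M$ admits rational exact penalties if and only if every real point of $\V$ is nonsingular.
\item[(c)] $\M$ admits polynomial exact penalties if and only if $\V$ is nonsingular. In that case one can take $\deg g\le\deg f+d_0$, where $d_0$ depends only on $h$.
\end{enumerate}
When one of these conditions fails, there is a counterexample with $k\le2$. Part (a) also holds for every smooth $h$, without~\aref{a:ideal}, if the costs in Definition~\ref{def:admits} range over all smooth functions.
\end{theorem}
The proof and its consequences are organized as follows.
\begin{itemize}
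\item Section~\ref{sec:construction} builds polynomial exact penalties in the form of Fletcher's augmented Lagrangian. It assumes neither compactness nor the existence of a minimizer. As a result, nonnegative polynomials on a nonsingular variety extend to nonnegative polynomials on $\R^n$ (Corollary~\ref{cor:extension}). \citet{scheiderer} proved this for curves, and we know of no earlier proof in higher dimension.
\item Section~\ref{sec:obstructions} proves the three converse statements. They show, for instance, that the set $x_1x_2=0$ and the varieties of low-rank matrices do not admit $C^2$ exact penalties.
\item Section~\ref{sec:landscape} removes the region of regularity from the algorithmic guarantees. Informally, Theorem~\ref{thm:global} says the following.
\begin{theorem}[Informal statement]
If $\M$ is compact and $\V$ is nonsingular, every polynomial cost has a coercive polynomial exact penalty whose second-order critical points in $\R^n$ are exactly those of~\eqref{eq:P}. From any initial point, gradient steps and eigensteps on this penalty yield an $\varepsilon$-approximate second-order critical point of~\eqref{eq:P} in $\mathcal{O}(\varepsilon^{-3})$ iterations.
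\end{theorem}
\end{itemize}
For general constraints these are existence results: we give no explicit bound on $d_0$ or on the degree needed in Section~\ref{sec:landscape}. For symmetric constraints the multipliers are explicit and cheap (Proposition~\ref{prop:examples}).

\section{A polynomial version of Fletcher's augmented Lagrangian}\label{sec:construction}
We first replace the pseudo-inverse in~\eqref{eq:fletcher} by a polynomial matrix. We then show that a polynomial weight on $\norm{h}^2$ makes the resulting function exact on all of $\R^n$.

\subsection{Multipliers without linear systems}
\begin{definition}
A multiplier matrix is a smooth map $N\colon\R^n\to\R^{n\times m}$ such that $JNJ=J$ on $\M$. Given $N$, we set
\begin{equation}\label{eq:fhat}
\hat\lambda(x)=N(x)^\top\nabla f(x)\qquad\textrm{and}\qquad \hat f(x)=f(x)-\inner{h(x)}{\hat\lambda(x)}.
\end{equation}
\end{definition}
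For $x\in\M$, the matrix $\Pi(x)=\Id-N(x)J(x)$ is a projector onto $\ker J(x)$, possibly an oblique one. Differentiating~\eqref{eq:fhat} gives
\begin{equation}\label{eq:gradfhat}
\hat f=f\qquad\textrm{and}\qquad\nabla\hat f=\Pi^\top\nabla f\qquad\textrm{on }\M.
\end{equation}
The next lemma is a standard use of the Nullstellensatz; compare \citet{sontag} and \citet{nie}.

\begin{lemma}\label{lem:N}
Assume~\aref{a:ideal}. If $\V$ is nonsingular, there is a polynomial multiplier matrix. If every real point of $\V$ is nonsingular, there is a rational one.
\end{lemma}
\begin{proof}
Let $\mathfrak a$ be the set of complex polynomials $\delta$ for which some complex polynomial matrix $N_\delta$ satisfies $JN_\delta J=\delta J$ on $\V$. This is an ideal, and it contains the entries of $h$.

Let $z$ be a nonsingular point, $\V_0$ the component through $z$, and $c=\rank J(z)$. Then $\rank J\le c$ on $\V_0$. Choose a $c\times c$ submatrix $J_{RS}$ whose determinant $\mu$ is nonzero at $z$. Let $N_0$ be the $n\times m$ matrix with the adjugate of $J_{RS}$ in rows $S$ and columns $R$, and zeros elsewhere. At points of $\V_0$ where $\mu\neq0$ we have $J=J_{\cdot S}J_{RS}^{-1}J_{R\cdot}$, that is, $JN_0J=\mu J$. Take a polynomial $\chi$ that vanishes on the other components but not at $z$. Then $J(\chi\mu N_0)J=\chi\mu^2J$ on all of $\V$. Hence every common zero of $\mathfrak a$ is a singular point of $\V$.

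If there is no singular point, the Nullstellensatz gives $\delta=1\in\mathfrak a$. If there is no real one, let $\delta=\sum_i\delta_i\bar\delta_i$, where the $\delta_i$ generate $\mathfrak a$ and the bar conjugates coefficients. This element of $\mathfrak a$ is positive on $\R^n$. In both cases $N=(\operatorname{Re}N_\delta)/\delta$ works, since $J$ is real on $\M$.
\end{proof}

\begin{proposition}\label{prop:examples}
In each of the following cases, \aref{a:reg} holds and a polynomial multiplier matrix exists.
\begin{enumerate}
\item The map $h$ is polynomial and $J$ has full row rank at all its complex zeros.
\item We have $h=H-b$, where $H$ is any polynomial map and $b$ lies outside a proper algebraic subset of $\R^m$ that depends on $H$.
\item The set $\M$ is an orbit of a compact subgroup of $\mathrm{O}(n)$, and $h$ is suitably chosen.
\end{enumerate}
\end{proposition}
\begin{proof}
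In case 1, the maximal minors of $J$ and the entries of $h$ have no common complex zero. The Nullstellensatz and Cramer's rule give a polynomial $N$ with $JN=\Id$ on $\M$. Case 2 reduces to case 1 by the algebraic Sard theorem.

In case 3, $\M$ is algebraic because invariant polynomials separate orbits. Some real point is nonsingular, hence all are. For large $D$, the elements of $I$ of degree at most $D$ generate $I$ and form a representation of the group. Let $h$ be a basis of it that is orthonormal for an invariant inner product. Then $h$ is equivariant under orthogonal actions on $\R^n$ and $\R^m$, so the singular values of $J$ are constant on $\M$. Choose a univariate polynomial $\chi$ with $\chi(\sigma^2)=\sigma^{-2}$ for each nonzero singular value $\sigma$. Then $N=J^\top\chi(JJ^\top)$ equals $J^\dagger$ on $\M$.
\end{proof}
Case 2 covers almost all of the layered manifolds of \citet{geb} when the constraints are polynomial. In case 3, if $J$ has $s$ distinct nonzero singular values, then $\hat\lambda$ costs $2s-1$ products with $J$ or $J^\top$. For $h(X)=X^\top X-\Id$ we have $s=1$ and $\hat\lambda=\frac14(X^\top\nabla f+\nabla f^\top X)$, which is the formula of \citet{gao} up to normalization.

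\begin{remark}
\citet{geb} suggest requiring $\hat\lambda=\lambda$ on $\M$. This is too restrictive. Under~\aref{a:ideal} and LICQ, if a polynomial $N$ equals $J^\dagger$ on $\M$, then $N^\top NJJ^\top=\Id$ on $\M$ and hence on $\V$. So $\det(JJ^\top)$ has no zero on $\V$. This condition is also sufficient, by the Nullstellensatz. It fails for every noncircular ellipse $x^\top Ax=1$ in $\R^2$, although $N(x)=x/2$ is a multiplier matrix there.
\end{remark}

\subsection{Exactness}
Write $\varrho(x)=1+\norm{x}^2$. We use the following fact several times.
\begin{lemma}\label{lem:growth}
Let $X$ be a closed semialgebraic set and let $\omega\colon X\to[0,\infty)$ be semialgebraic and bounded near each point of $X$. Then $\omega\le C\varrho^a$ on $X$ for some $C$ and some integer $a\geq 0$.
\end{lemma}
\begin{proof}
The function $t\mapsto\sup\{\omega(x):x\in X,\ \norm{x}\le t\}$ is finite by compactness. It is semialgebraic, so it grows at most polynomially \citep[Proposition~2.6.1]{bcr}.
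\end{proof}

\begin{theorem}\label{thm:exact}
Let $h$ be polynomial and satisfy~\aref{a:reg}, and let $N$ be a polynomial or rational multiplier matrix. There is an integer $a\geq 0$, depending only on $h$ and $N$, with the following property. If $f$ is a polynomial of degree $d$ that is bounded below on $\M$, then for all large $\beta$ the function
\begin{equation}\label{eq:g}
g(x)=f(x)-\inner{h(x)}{\hat\lambda(x)}+\beta\,\varrho(x)^{\lceil d/2\rceil+2a}\norm{h(x)}^2
\end{equation}
satisfies $g\ge f_*+\norm{h}^2$ on $\R^n$, and so is an exact penalty. The same $a$ works for $\M\times\R^k$.
\end{theorem}
\begin{proof}
Let $\A(x)=x-N(x)h(x)$. On $\M$, the map $h\circ\A$ vanishes and its differential is $J\Pi=0$. Applying~\eqref{eq:eb} twice, we find near each point of $\M$ that
\[
\dist(\A(x),\M)\le C\norm{h(\A(x))}\le C\dist(x,\M)^2\le C\norm{h(x)}^2 .
\]
Thus $\dist(\A(x),\M)/\norm{h(x)}^2$, extended by zero on $\M$, is semialgebraic and locally bounded on $\R^n$. Lemma~\ref{lem:growth} provides $W=C_0\varrho^a\ge1$ such that, for all $x\in\R^n$,
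\begin{equation}\label{eq:W}
\norm{N(x)}_{\mathrm{op}}\le W(x)\qquad\textrm{and}\qquad\dist(\A(x),\M)\le W(x)\norm{h(x)}^2 .
\end{equation}
Choose $C_f$ so that $B(x)=C_f\varrho(x)^{\lceil d/2\rceil}$ bounds $|f-f_*|$, $\norm{\nabla f}$ and $\norm{\nabla^2f}_{\mathrm{op}}$ on the unit ball centered at $x$. Fix $x$ and omit it from the notation.

Suppose first that $W\norm{h}\le1/2$. Let $y\in\M$ be a point nearest to $\A(x)$. By~\eqref{eq:W}, we have $\norm{y-x}\le2W\norm{h}\le1$. Since $\hat f=f+\inner{\nabla f}{\A(x)-x}$, Taylor's theorem gives
\[
f_*\le f(y)\le\hat f+\inner{\nabla f}{y-\A(x)}+\tfrac12B\norm{y-x}^2\le\hat f+3BW^2\norm{h}^2 .
\]
If instead $W\norm{h}>1/2$, then $f_*-\hat f\le B+BW\norm{h}\le6BW^2\norm{h}^2$. The claim follows for all $\beta\ge6C_fC_0^2+1$.

For $\M\times\R^k$, append $k$ zero rows to $N$. The bounds~\eqref{eq:W} remain valid with the same $a$.
\end{proof}

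Combining Theorem~\ref{thm:exact} with Lemma~\ref{lem:N} gives the extension theorem.
\begin{corollary}\label{cor:extension}
Under~\aref{a:ideal}, let $\V$ be nonsingular. There is an integer $d_0$ such that every polynomial $f$ that is nonnegative on $\M$ agrees on $\M$ with a polynomial of degree at most $\deg f+d_0$ that is nonnegative on $\R^n$.
\end{corollary}

Inequality constraints reduce in the same way to simple bounds.
\begin{corollary}\label{cor:ineq}
Let $S=\{x\in\R^n:h(x)=0,\ q(x)\ge0\}$ be nonempty, with $h$ and $q=(q_1,\dots,q_l)$ polynomial. Suppose that, at every complex zero of $h$, the gradients of the $h_i$ and of those $q_i$ that vanish there are linearly independent. If $f$ is a polynomial with $f_*=\inf_Sf>-\infty$, there is a polynomial $P$ such that $P(x,q(x))=f(x)$ for $x\in S$, and $P>f_*$ at all other points of $\R^n\times[0,\infty)^l$.
\end{corollary}
\begin{proof}
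The equations $h(x)=0$, $q_i(x)=s_i^2$ fall under case 1 of Proposition~\ref{prop:examples}. Take a polynomial exact penalty for $f$ on their solution set and average it over the sign changes of $s$. The average is again an exact penalty, and it has the form $P(x,s_1^2,\dots,s_l^2)$.
\end{proof}

\section{Obstructions to exact penalization}\label{sec:obstructions}
We now show that the conditions of Theorem~\ref{thm:main} are necessary. Real and nonreal singular points require different arguments.

\subsection{Real singularities}
A nonnegative $C^2$ function that is very small at three corners of a small rectangle is very small at the fourth. This is the source of the first obstruction.

\begin{lemma}\label{lem:four}
Let $g$ be $C^2$ and nonnegative near $(p,0)\in\R^n\times\R^k$. Let $x_j,y_j\to p$ with $\delta_j=\norm{y_j-x_j}>0$, and let $t_j,t_j'\to0$. If $g(x_j,t_j)$, $g(x_j,t_j')$ and $g(y_j,t_j)$ are $o(\delta_j^2)$, then so is $g(y_j,t_j')$.
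\end{lemma}
\begin{proof}
By continuity $g(p,0)=0$, so $\nabla g(p,0)=0$. Let $L>0$ bound the Hessian near $(p,0)$. For $\xi$ close enough to $(p,0)$ we have $0\le g(\xi-\nabla g(\xi)/L)\le g(\xi)-\norm{\nabla g(\xi)}^2/(2L)$. Hence $\nabla g$ is $o(\delta_j)$ at $(x_j,t_j)$ and at $(x_j,t_j')$. Let $Q=\nabla_{xx}^2g(p,0)$. Taylor expansions at these two points show that $g(y_j,t_j)$ and $g(y_j,t_j')$ both equal $\frac12\inner{y_j-x_j}{Q(y_j-x_j)}+o(\delta_j^2)$.
\end{proof}

\begin{example*}[The cross]
Let $h(x)=x_1x_2$ on $\R^2$. The quartic
\[
f(x,t)=x_1^2+x_2^2-2x_1(t_1^2+t_2^2)-2x_2(t_1^2-t_2^2)+(t_1^2+t_2^2)^2
\]
is nonnegative on $\M\times\R^2$. For $s>0$, take $x=(s,0)$, $y=(0,s)$, $t=(\sqrt s,0)$ and $t'=(0,\sqrt s)$. Then $f(x,t)=f(x,t')=f(y,t)=0$ and $f(y,t')=4s^2$. By Lemma~\ref{lem:four}, $f$ has no $C^2$ exact penalty.

The unconstrained variables are needed here. Let $f$ be a polynomial on $\R^2$ with $f_*=0$. If $f(0)>0$, then $f(x_1,0)f(0,x_2)/f(0)+h^2$ is an exact penalty. If $f(0)=0$, then $f(x_1,0)+f(0,x_2)+h^2$ is one. So all three parts of Theorem~\ref{thm:main} would be false with $k=0$ only.
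\end{example*}

For a general set, we build the cost from balls that touch $\M$ at two points.

\begin{proposition}\label{prop:medial}
Suppose that $p\in\M$ is a limit of points which have more than one nearest point in $\M$. Then there is a smooth cost $f\ge0$ on $\M\times\R$ with $f(p,0)=0$ such that, near $(p,0)$, no nonnegative $C^2$ function agrees with $f$ on $\M\times\R$. If $h$ is polynomial, there is a polynomial cost on $\M\times\R^2$ with the same properties.
\end{proposition}
\begin{proof}
Let $z_j\to p$ have distinct nearest points $x_j,y_j\in\M$. These also tend to $p$. The quadratics
\[
A_j(u)=\norm{u-z_j}^2-\dist(z_j,\M)^2\qquad\textrm{and}\qquad B_j(u)=\norm{u-x_j}^2
\]
are nonnegative on $\M$ and tend to $B(u)=\norm{u-p}^2$. After passing to a subsequence, the coefficients of $A_j-B$ and $B_j-B$ are at most $2^{-j^2}$ in absolute value. Take a smooth $\chi\colon\R\to[0,1]$ supported in $(3/4,3/2)$ with $\chi(1)=1$, and set
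\[
f(u,t)=B(u)+\sum_{j\ge1}\Big(\chi(2^jt)\,(A_j-B)(u)+\chi(-2^jt)\,(B_j-B)(u)\Big).
\]
The series converges locally uniformly with all its derivatives. The bumps have disjoint supports, so each $f(\cdot,t)$ is a convex combination of functions that are nonnegative on $\M$. With $t_j=2^{-j}$ and $t_j'=-2^{-j}$, the cost vanishes at $(x_j,t_j)$, $(x_j,t_j')$ and $(y_j,t_j)$, whereas $f(y_j,t_j')=\norm{y_j-x_j}^2$. Lemma~\ref{lem:four} gives the first claim.

Now let $h$ be polynomial. The triples $(z,x,y)$ in which $x\neq y$ are both nearest to $z$ form a semialgebraic set, whose closure contains $(p,p,p)$. By curve selection \citep[Proposition~8.1.13]{bcr}, there is a curve $(z(s),x(s),y(s))$, analytic at $s=0$, which starts at $(p,p,p)$ and lies in that set for small $s>0$. The distance $\delta(s)=\norm{y(s)-x(s)}$ has exact order $s^\ell$ for some integer $\ell\ge1$.

Let $\tilde z$, $\tilde x$ and $\tilde\rho$ be the Taylor polynomials of degree $2\ell$ of $z$, $x$ and $\norm{z-x}^2$. There is a constant $C_1$ such that
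\[
\tilde\rho(s)-\dist(\tilde z(s),\M)^2\le C_1s^{2\ell+1}\qquad\textrm{for all }s\ge0 .
\]
Near $s=0$ this holds because $\dist(\cdot,\M)^2$ is locally Lipschitz. Away from $s=0$ it holds because $\deg\tilde\rho\le2\ell$. For all $s\ge0$, the quadratics
\[
A_s(u)=\norm{u-\tilde z(s)}^2-\tilde\rho(s)+C_1s^{2\ell+1}\qquad\textrm{and}\qquad B_s(u)=\norm{u-\tilde x(s)}^2
\]
are therefore nonnegative on $\M$. They coincide at $s=0$, so $A_s-B_s=sE_s$ with $E$ polynomial in $(u,s)$. Define the polynomial
\[
f(u,t)=B_s(u)+t_1^2E_s(u),\qquad s=t_1^2+t_2^2 .
\]
Each $f(\cdot,t)$ is a convex combination of $A_s$ and $B_s$. It equals $A_s$ at $t=(\sqrt s,0)$ and $B_s$ at $t=(0,\sqrt s)$. The values $A_s(x(s))$, $A_s(y(s))$ and $B_s(x(s))$ are $\mathcal{O}(s^{2\ell+1})=o(\delta(s)^2)$, whereas $B_s(y(s))/\delta(s)^2\to1$. Lemma~\ref{lem:four} applies again.
\end{proof}

It remains to treat points near which the projection onto $\M$ is unique. Here squared distances suffice as costs.

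\begin{proposition}\label{prop:manifold}
Let $\F$ be a vector space of $C^1$ functions on $\R^n$ that contains the polynomials. Suppose that every cost $\norm{x-z}^2$, $z\in\R^n$, has an exact penalty in $\F$, and that all points near $p\in\M$ have a unique nearest point in $\M$. Then there are $u_1,\dots,u_c\in\F$ that vanish on $\M$, have independent gradients at $p$, and whose common zero set coincides with $\M$ near $p$.
\end{proposition}
\begin{proof}
Let $E=\{\nabla u(p):u\in\F,\ u=0\textrm{ on }\M\}$. Choose $u_1,\dots,u_c\in\F$ that vanish on $\M$ and whose gradients at $p$ form a basis of $E$. Their common zero set $S$ contains $\M$.

Suppose that there are points $z_j\in S\setminus\M$ tending to $p$. Let $x_j\in\M$ be nearest to $z_j$. Along a subsequence, $\nu_j=(z_j-x_j)/\norm{z_j-x_j}$ tends to a unit vector $\nu$. Since $u_i(z_j)=u_i(x_j)=0$ and $u_i$ is $C^1$, we have $\nu\perp E$.

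Choose $\eta>0$ so that nearest points are unique on the open ball of radius $2\eta$ around $p$. By \citet[Theorem~4.8(6)]{federer}, a point $x\in\M$ that is nearest to $x+sv$ for some $s>0$ remains so as $s$ increases, as long as the ray stays in the interior of the set where nearest points are unique. Thus $\dist(x_j+\eta\nu_j,\M)=\eta$ for large $j$, and in the limit $\dist(p+\eta\nu,\M)=\eta$.

So $p$ minimizes $f(x)=\norm{x-p-\eta\nu}^2$ on $\M$. An exact penalty $g\in\F$ has $\nabla g(p)=0$. The function $g-f\in\F$ vanishes on $\M$ and has gradient $2\eta\nu$ at $p$. Hence $\nu\in E$, a contradiction.
\end{proof}

\subsection{Complex singularities}
On the torus, the minimizers formed a real curve whose complexification met a singular point. With one unconstrained variable, this can be arranged at any nonreal singular point. We first find the curve.

\begin{lemma}\label{lem:curve}
Under~\aref{a:ideal}, let $\V_0$ be an irreducible component of $\V$ and let $p\in\V_0\setminus\R^n$. There is an irreducible algebraic curve $\Gamma\subseteq\V_0\times\CC$ which has infinitely many real points and contains $(p,0)$ as a nonsingular point.
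\end{lemma}
\begin{proof}
Pick a real point $x_0\in\V_0$ that is nonsingular on $\V$. Since $p\neq x_0$, the dimension $d$ of $\V_0$ is positive. We first find an irreducible curve $\Gamma_0\subseteq\V_0$ through $p$ with infinitely many real points. If $d=1$, take $\Gamma_0=\V_0$.

If $d\ge2$, let $\Lambda$ be the space of polynomials of degree at most four that vanish on $\Sigma=\{p,\bar p,x_0\}$. Any five points impose independent conditions on quartics, so $\Lambda$ defines an injective morphism from $\V_0\setminus\Sigma$ to a projective space. Bertini's theorem states that, under a morphism from an irreducible variety, the preimage of a general linear space is irreducible if its codimension is smaller than the dimension of the image \citep[Theorem~3.3.1]{lazarsfeld}. Hence, for general $s=(s_1,\dots,s_{d-1})\in\Lambda^{d-1}$, the set $\{s=0\}\cap(\V_0\setminus\Sigma)$ is irreducible. The gradients at $x_0$ of members of $\Lambda$ fill $\CC^n$, so a general $s$ is also a submersion on $\V_0$ at $x_0$. Since $\Lambda$ is stable under conjugation, its real members are Zariski dense, and we can take $s$ real. The set $\Gamma_0=\{s=0\}\cap\V_0$ contains $p$. It has no isolated point by the dimension theorem, so it is irreducible. By the implicit function theorem at $x_0$, it is a curve and contains a real arc.

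Let $\gamma\colon\widetilde\Gamma\to\Gamma_0$ be the normalization. This is a finite map from a nonsingular affine curve, defined over $\R$, and it is an isomorphism outside a finite set. Fix $\tilde p\in\gamma^{-1}(p)$. The fiber $\gamma^{-1}(p)$ is disjoint from its conjugate $\gamma^{-1}(\bar p)$. By interpolation, there is thus a regular function $\phi$ on $\widetilde\Gamma$, defined over $\R$, with a simple zero at $\tilde p$ and no other zero in $\gamma^{-1}(p)$. The map $(\gamma,\phi)$ is finite, so its image $\Gamma$ is a closed irreducible curve, with infinitely many real points. The only preimage of $(p,0)$ is $\tilde p$, where the map is an immersion. Hence $\Gamma$ is nonsingular at $(p,0)$.
\end{proof}

\begin{proposition}\label{prop:complex}
Under~\aref{a:ideal}, suppose that all real points of $\V$ are nonsingular and that $\V$ has a singular point $p$. Then there is a polynomial $f$ with minimum zero on $\M\times\R$ such that no polynomial $g$ with $g=f$ on $\M\times\R$ has zero gradient at all the minimizers.
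\end{proposition}
\begin{proof}
Let $\V_0$ be a component through $p$ and let $c=n-\dim\V_0$. Take $\Gamma$ from Lemma~\ref{lem:curve}, and write $q=(p,0)$ and $Z=\Gamma\cap\R^{n+1}$. The set $Z$ lies in $\M\times\R$ and is Zariski dense in $\Gamma$. View $h$ as a function of $n+1$ variables, and let $E(\xi)\subseteq\CC^{n+1}$ be the span of the $\nabla h_i(\xi)$. Then $\dim E(\xi)=c$ for $\xi\in Z$, while $\dim E(q)<c$.

\emph{Step 1. There is a real polynomial $u$ that vanishes on $\Gamma$, such that $\nabla u(q)\notin E(q)$ and $\nabla u(\xi)\in E(\xi)$ for all but finitely many $\xi\in Z$.}
The local ring $\mathcal R$ of $\Gamma$ at $q$ is a discrete valuation ring. Let $\mathbb K$ be its field of fractions, and let $L\subseteq\mathbb K^{n+1}$ be the span of the $\nabla h_i|_\Gamma$. It has dimension $c$. The quotient of $\mathcal R^{n+1}$ by $L\cap\mathcal R^{n+1}$ is torsion-free, hence free. So $L\cap\mathcal R^{n+1}$ is a direct summand of rank $c$, and its values at $q$ span a space of dimension $c$. Choose $v\in L\cap\mathcal R^{n+1}$ with $v(q)\notin E(q)$.

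As $\Gamma$ is nonsingular at $q$, there are polynomials $\zeta_1,\dots,\zeta_n$ that vanish on $\Gamma$ and have independent gradients at $q$. Near $q$, these gradients span the annihilator of the tangent line of $\Gamma$, which contains the $\nabla h_i$. Thus $v=\sum_ib_i\nabla\zeta_i$ with $b_i\in\mathbb K$, and Cramer's rule gives $b_i\in\mathcal R$. After multiplying $v$ by a unit of $\mathcal R$, the $b_i$ are restrictions of polynomials. Then $u=\sum_ib_i\zeta_i$ vanishes on $\Gamma$ and has gradient $v$ there. It has the required properties, except that its coefficients may be complex.

Write $u=u_1+\mathrm iu_2$ with real polynomials $u_1,u_2$. Both vanish on $Z$, hence on $\Gamma$. Both satisfy the gradient condition on $Z$, since $E(\xi)$ is stable under conjugation for real $\xi$. At least one has its gradient at $q$ outside $E(q)$. We rename it $u$.

\emph{Step 2. Construction of the cost.}
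Let $\sigma$ be the sum of the squares of real generators of the ideal of $\Gamma$. Its real zero set is $Z$. Let $F\subset Z$ be the finite set of points where $\Gamma$ is singular or $\nabla u\notin E$. Near a point of $Z\setminus F$, the bound~\eqref{eq:eb} applied to $Z$ gives $\dist(\cdot,Z)^2\le C\sigma$. Near such a point, the restriction of $u$ to the manifold $\M\times\R$ vanishes along $Z$ together with its differential. Hence $|u|\le C\dist(\cdot,Z)^2\le C\sigma$ on $\M\times\R$ there. It follows that $|u|/\sigma$, extended by zero on $Z$, is locally bounded on $(\M\times\R)\setminus F$.

Choose an index $i$ with $p_i\notin\R$, and set $\theta(\xi)=\prod_{\xi'\in F}(\xi_i-\xi'_i)$. This real polynomial vanishes on $F$ but not at $q$. Apply Lemma~\ref{lem:growth} to $|u|/\sigma$ on the closed set $\{(\xi,\tau):\xi\in\M\times\R,\ \tau\theta(\xi)=1\}$. It gives $|u|\le C_1(\varrho+\theta^{-2})^a\sigma$ at all points of $\M\times\R$ where $\theta\neq0$. Therefore the polynomial
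\[
f=\theta^{2a+2}u+C_1\theta^2(1+\theta^2\varrho)^a\sigma
\]
is nonnegative on $\M\times\R$, and it vanishes on $Z$. Since $u$, $\sigma$ and $\nabla\sigma$ vanish at $q$, we have
\begin{equation}\label{eq:notin}
\nabla f(q)=\theta(q)^{2a+2}\nabla u(q)\notin E(q).
\end{equation}

\emph{Step 3. Conclusion.}
Let $g$ be a polynomial with $g=f$ on $\M\times\R$ and $\nabla g=0$ on $Z$. By Zariski density, $\nabla g(q)=0$. Expanding in the last variable and using~\aref{a:ideal}, we see that $f-g$ lies in the ideal generated by the $h_i$. Hence $\nabla f(q)\in E(q)$, which contradicts~\eqref{eq:notin}.
\end{proof}

\subsection{Proof of the characterization}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $\M$ is a $C^r$ submanifold. So is $\M\times\R^k$, and we may take $k=0$. Cover $\M$ by open sets $U_i\subseteq\R^n$, $i\ge1$, with $C^r$ maps $\pi_i\colon U_i\to\M$ that fix $U_i\cap\M$. Add $U_0=\R^n\setminus\M$, and take a smooth partition of unity $(\chi_i)$ subordinate to this cover. Then $\chi_0f_*+\sum_{i\ge1}\chi_i\,(f\circ\pi_i)+\norm{h}^2$ is a $C^r$ exact penalty.

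Conversely, suppose that $C^r$ exact penalties exist for all costs with $k\le2$. By Proposition~\ref{prop:medial}, nearest points are unique near each $p\in\M$. Proposition~\ref{prop:manifold} with $\F=C^r(\R^n)$ shows that $\M$ is a $C^r$ submanifold. Both directions apply equally to smooth $h$ and smooth costs.

(b) Sufficiency follows from Lemma~\ref{lem:N} and Theorem~\ref{thm:exact}. For necessity, note that rational functions are $C^2$, and argue as in (a) with $\F$ the space of rational functions. The numerators of $u_1,\dots,u_c$ belong to $I$, so $\rank J(p)\ge c$. Near $p$, the set $\M$ is a manifold of dimension $n-c$, so $\dim_p\V\ge n-c$. Thus $\rank J(p)\ge n-\dim_p\V$, and $p$ is nonsingular.

(c) Sufficiency and the degree bound follow from Lemma~\ref{lem:N} and Theorem~\ref{thm:exact}. Conversely, if polynomial exact penalties exist for all costs with $k\le2$, then all real points are nonsingular by (b). Proposition~\ref{prop:complex} excludes the other singular points.
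\end{proof}

\section{Second-order points from any initialization}\label{sec:landscape}
Definition~\ref{def:exact} concerns global minimizers, while algorithms return approximate critical points. We now compare the critical points of~\eqref{eq:P} with those of
\begin{equation}\label{eq:gw}
g(x)=f(x)-\inner{h(x)}{\hat\lambda(x)}+\beta\,w(x)\norm{h(x)}^2 ,
\end{equation}
where $w$ is a positive weight. We write $\grad f$ and $\Hess f$ for the Riemannian gradient and Hessian on $\M$. A point $y\in\M$ is first-order critical for~\eqref{eq:P} if $\grad f(y)=0$, and second-order critical if also $\Hess f(y)\succeq0$.

\subsection{Approximate criticality near the feasible set}
Near $\M$, any multiplier matrix and any weight will do. The following statement parallels results of \citet{geb} for $N=J^\dagger$, and of \citet{xlt} for a related penalty.

\begin{proposition}\label{prop:local}
Assume~\aref{a:reg} and~\aref{a:compact}. Let $N$ be a multiplier matrix and let $w>0$ be smooth. There are an open set $U\supset\M$ and a smooth retraction $\pi\colon U\to\M$ such that the following hold for every smooth $f$ and every large enough $\beta$.
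\begin{enumerate}
\item The first-order critical points, second-order critical points and local minimizers of $g$ in $U$ are exactly those of~\eqref{eq:P}.
\item There is a constant $C$ such that, if $x\in U$, $\norm{\nabla g(x)}\le\varepsilon_1$ and $\nabla^2g(x)\succeq-\varepsilon_2\Id$, then $y=\pi(x)$ satisfies
\begin{equation}\label{eq:approx}
\norm{x-y}\le\varepsilon_1,\qquad\norm{\grad f(y)}\le C\varepsilon_1,\qquad\Hess f(y)\succeq-(\varepsilon_2+C\varepsilon_1)\Id .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The spaces $\ker\Pi(y)$, $y\in\M$, form a smooth bundle complementary to the tangent bundle. For small $\eta$, the map $(y,v)\mapsto y+v$, with $v\in\ker\Pi(y)$ and $\norm{v}<\eta$, is a diffeomorphism onto a bounded open set $U$. Put $\pi(y+v)=y$.

The Hessian of $\psi=w\norm{h}^2$ at $y\in\M$ is $2wJ^\top J$, which is positive definite on $\ker\Pi(y)$. After reducing $\eta$, there is $\kappa>0$ with $\inner{v}{\nabla^2\psi(y+sv)v}\ge\kappa\norm{v}^2$ for all such $(y,v)$ and all $s\in[0,1]$. Let $L$ bound $\norm{\nabla^2\hat f}_{\mathrm{op}}$ on $U$, and let $\beta\ge(L+1)/\kappa$. By~\eqref{eq:gradfhat}, we have $\inner{\nabla g(y)}{v}=\inner{\nabla f(y)}{\Pi(y)v}=0$. Integrating along the segment from $y$ to $y+v$ gives
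\begin{equation}\label{eq:fiber}
\inner{\nabla g(y+v)}{v}\ge\norm{v}^2\qquad\textrm{and}\qquad g(y+v)\ge f(y)+\tfrac12\norm{v}^2 .
\end{equation}

The first inequality shows that critical points of $g$ in $U$ are feasible. On $\M$, the gradient $\nabla g=\Pi^\top\nabla f$ vanishes exactly when $\grad f$ does. Since $g=f$ on $\M$, a local minimizer or second-order critical point of $g$ in $U$ has the same property for~\eqref{eq:P}. Conversely, if $y$ has one of these two properties for~\eqref{eq:P}, it has it for $f\circ\pi$. By~\eqref{eq:fiber}, $y$ also minimizes $g-f\circ\pi$ on $U$. So it has that property for the sum $g$. This proves item 1.

For item 2, the first inequality in~\eqref{eq:fiber} gives $\norm{x-y}\le\varepsilon_1$. Hence $\norm{\nabla g(y)}\le C\varepsilon_1$ and $\nabla^2g(y)\succeq-(\varepsilon_2+C\varepsilon_1)\Id$. As $g$ extends $f|_\M$, the vector $\grad f(y)$ is the tangent part of $\nabla g(y)$. Likewise, for tangent $u$,
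\[
\inner{u}{\Hess f(y)u}=\inner{u}{\nabla^2g(y)u}+\inner{\nabla g(y)}{\mathrm{II}(u,u)},
\]
where the second fundamental form $\mathrm{II}$ is bounded by~\aref{a:compact}. This gives~\eqref{eq:approx}.
\end{proof}
If LICQ holds on $\M$, we can shrink $U$ so that it holds on the closure of $U$. The Riemannian gradient and Hessian of $f$ on the layer $\{h=h(x)\}$ then depend smoothly on $x$. So~\eqref{eq:approx} makes $x$ itself a $(C\varepsilon_1,C\varepsilon_1,\varepsilon_2+C\varepsilon_1)$-approximate second-order critical point in the sense of \citet{geb}.

\subsection{Worst-case global complexity}
Away from $\M$, the function $\norm{h}^2$ may have local minimizers which no value of $\beta$ removes. A polynomial weight can remove all of them. The proof is in Appendix~\ref{sec:weight}.

\begin{proposition}\label{prop:weight}
Let $h$ be polynomial and satisfy~\aref{a:reg} and~\aref{a:compact}. For every $D\ge1$ there is a polynomial $w>0$ such that $\psi=w\norm{h}^2$ has no second-order critical point outside $\M$, and satisfies $\psi\ge\varrho^D$ and $\norm{\nabla\psi}\ge\varrho^D$ outside a compact set $K$.
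\end{proposition}

\begin{theorem}\label{thm:global}
Let $h$ be polynomial and satisfy~\aref{a:reg} and~\aref{a:compact}, and let $N$ be a polynomial multiplier matrix. For every $d$ there is a polynomial $w>0$, depending only on $h$, $N$ and $d$, such that the following hold for every polynomial $f$ of degree at most $d$ and every large enough $\beta$.
\begin{enumerate}
\item The polynomial $g$ in~\eqref{eq:gw} is a coercive exact penalty. Its second-order critical points and local minimizers in $\R^n$ are exactly those of~\eqref{eq:P}.
\item Let $x_0\in\R^n$ be arbitrary and let $0<\varepsilon_1,\varepsilon_2\le1$. From $x_0$, gradient steps and eigensteps on $g$ reach a point $x\in U$ satisfying~\eqref{eq:approx} in $\mathcal{O}(\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\})$ iterations. The implied constant depends only on $g$ and $x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $w$, $\psi$ and $K$ from Proposition~\ref{prop:weight} with $D=d+\deg N+\deg h$, and take $U$ from Proposition~\ref{prop:local}. We have $|\hat f|+\norm{\nabla\hat f}\le C\varrho^D$. Outside $K$, both $g$ and $\norm{\nabla g}$ are therefore at least $(\beta-C)\varrho^D$. On the compact set $K\setminus U$, the continuous function $\max\{\norm{\nabla\psi},-\lambda_{\min}(\nabla^2\psi)\}$ is positive, and the derivatives of $\hat f$ are bounded. For large $\beta$, it follows that $g$ is coercive and that
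\begin{equation}\label{eq:outside}
\max\{\norm{\nabla g(x)},-\lambda_{\min}(\nabla^2g(x))\}>1\qquad\textrm{for all }x\notin U .
\end{equation}
Proposition~\ref{prop:local} now identifies all second-order critical points and local minimizers of $g$. In particular, the global minimizers of $g$, which exist, are feasible. So $g>f_*$ outside $\M$.

Let $L\ge1$ bound the first three derivatives of $g$ within distance one of the compact set $\{g\le g(x_0)\}$. If $\norm{\nabla g(x)}>\varepsilon_1$, the step $-\nabla g(x)/L$ decreases $g$ by at least $\varepsilon_1^2/(2L)$. If $\lambda_{\min}(\nabla^2g(x))<-\varepsilon_2$, take a corresponding unit eigenvector $v$ with $\inner{v}{\nabla g(x)}\le0$. The step $\varepsilon_2v/L$ decreases $g$ by at least $\varepsilon_2^3/(3L^2)$. After at most
\[
(g(x_0)-f_*)\max\{2L\varepsilon_1^{-2},\,3L^2\varepsilon_2^{-3}\}
\]
iterations, neither step applies. The iterate then lies in $U$ by~\eqref{eq:outside}, and Proposition~\ref{prop:local} gives~\eqref{eq:approx}.
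\end{proof}

\section{Conclusion and discussion}
The regularity available to an exact penalty is dictated by the regularity of the feasible set. Manifolds correspond to $C^r$ penalties, varieties without real singular points to rational ones, and varieties without complex singular points to polynomial ones. In the last two cases, whenever such penalties exist for all costs, they can be taken in Fletcher's form with a polynomial weight.

The negative results concern penalties that agree with the cost on the feasible set and introduce no new variables. They do not limit sequential methods or reformulations. For instance, under LICQ, adding a variable $\tau$ and the equation $\tau\det(JJ^\top)=1$ places any polynomial constraint in case 1 of Proposition~\ref{prop:examples}, including the torus.

Two questions remain open. The first is the smallest degree, or the smallest evaluation cost, of $N$ and $w$ for given constraints. Our construction of $w$ uses a feasible point and polynomial approximation, and we do not claim that it is efficient. The second is which singular sets admit exact penalties with a Lipschitz gradient. Lemma~\ref{lem:four} uses continuity of the Hessian, so it leaves room for such penalties, and they would suffice for first-order methods.

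\appendix
\section{Related work}\label{sec:literature}
\subsection*{Smooth exact penalties}
\citet{dipillo} and \citet{estrin} develop Fletcher's construction and give sufficient conditions for its exactness. \citet{dolgopolik} studies penalties with an additional scalar variable, which are smooth where that variable is positive. The complexity analysis of \citet{geb} has been followed by new algorithms for regular constraints, such as those of \citet{curtis} and \citet{dimou}. Theorem~\ref{thm:global} does not improve the dependence on $\varepsilon$. Its content is that one polynomial reproduces the second-order critical points of~\eqref{eq:P} on the whole space.

The necessary conditions that we know of restrict the penalty further. \citet{bertsekas} shows, for convex problems, that an exact penalty term depending only on the constraint values must in general be nondifferentiable. \citet{rebjock} show that the minimizers of a $C^2$ function with quadratic growth form a manifold. Applied to $f=0$, this constrains $\M$ if the penalty is required to grow quadratically. Theorem~\ref{thm:main} assumes neither a formula nor a growth rate.

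\subsection*{Penalties without linear systems}
\citet{gao} introduced closed-form multipliers for orthogonality constraints. \citet{xlt} study the penalty $f\circ\A+\frac\beta2\norm{h}^2$, where $\A$ fixes $\M$ and $h\circ\A$ has zero differential on $\M$. They give explicit maps $\A$ for several matrix manifolds and prove that critical points correspond near $\M$. The map $\A$ in the proof of Theorem~\ref{thm:exact} is of this type, and its local quadratic estimate is theirs under LICQ. \citet{nie} proves that Lagrange multipliers have polynomial expressions when LICQ holds at all complex points, and uses them to tighten semidefinite relaxations. Case 1 of Proposition~\ref{prop:examples} is his observation, and the hypothesis of Corollary~\ref{cor:ineq} is essentially his. What we add is exactness on all of $\R^n$ with an additive degree bound, the global landscape, and the converse statements.

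\subsection*{Extension of nonnegative polynomials}
\citet{scheiderer} proves that nonnegative polynomial functions extend from nonsingular affine curves. \citet{fernando} studies the corresponding property for real analytic sets and classifies the germs in $\R^3$ that have it. \citet{gouveia} and \citet{omar} obstruct sums-of-squares representations by looking at derivatives at real singular points, and the last step of Proposition~\ref{prop:manifold} is in the same spirit. \citet{benoist} shows that nonreal points can obstruct such representations too. \citet{kvz} reduce nonnegativity on semialgebraic sets to nonnegativity on simple sets, in the spirit of Corollary~\ref{cor:ineq}. Quantitative Positivstellens\"atze, such as those of \citet{blomenhofer}, represent $f-f_*+\varepsilon$ on compact sets by sums of squares whose degree may grow as $\varepsilon\to0$. Corollary~\ref{cor:extension} gives a nonnegative polynomial instead of a sum of squares, but it holds at $\varepsilon=0$ and without compactness.

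\section{Proof of Proposition~\ref{prop:weight}}\label{sec:weight}
\begin{proof}
We build a $C^2$ weight on a large compact set, approximate it by a polynomial, and then correct the behavior at infinity.

\emph{Step 1. A coercive function.}
By Lemma~\ref{lem:growth}, $1/\norm{h}^2$ grows at most polynomially outside an open ball containing $\M$. So, for a large integer $\ell$, the polynomial $e=\varrho^\ell\norm{h}^2$ satisfies $e\ge\varrho$ outside a compact set. Along $\M$ its Hessian is positive definite on normal spaces. Hence, for some $\kappa>0$ and some open set $U_0\supset\M$,
\begin{equation}\label{eq:PL}
\norm{\nabla e}^2\ge\kappa e\qquad\textrm{on }U_0 .
\end{equation}
A polynomial has finitely many critical values. Let $T$ exceed those of $e$, and let $K=\{e\le T\}$. This is a compact domain with smooth boundary. It is connected, because the gradient flow of $e$ retracts $\R^n$ onto it.

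\emph{Step 2. A $C^2$ weight on $K$.}
Fix $p\in\M$, and let $G$ be the Green function of the interior of $K$ with pole $p$. It is nonnegative, harmonic away from $p$, smooth up to $\partial K$ and zero on $\partial K$. Hopf's lemma gives $\inner{\nabla G}{\nabla e}<0$ on $\partial K$. For large $C_1$, the positive function $\phi(x)=\norm{x-p}^{-2n}+C_1G(x)$ therefore satisfies
\[
\Delta\phi=2n(n+2)\norm{x-p}^{-2n-2}>0\ \textrm{ on }K\setminus\{p\},\qquad\inner{\nabla\phi}{\nabla e}<0\ \textrm{ on }\partial K .
\]
Next, we have $\Delta(e^{-s})=se^{-s-2}\big((s+1)\norm{\nabla e}^2-e\Delta e\big)$. By~\eqref{eq:PL}, this is positive on $(K\cap U_0)\setminus\M$ for a large integer $s\ge n+2$. Since $K\setminus U_0$ is compact, there is $C_2>0$ such that $\Phi=e^{-s}+C_2\phi$ satisfies $\Delta\Phi>0$ on all of $K\setminus\M$. On that set,
\[
\Phi^{-1/s}=w_0e\qquad\textrm{with}\qquad w_0=(1+C_2\phi e^s)^{-1/s}.
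\]
For $i\le2$, the derivatives of order $i$ of $\phi e^s$ are $\mathcal{O}(\norm{x-p}^{2s-2n-i})$ near $p$. So $w_0$ extends to a positive $C^2$ function on $K$.

At a critical point of $w_0e$ in $K\setminus\M$ we have $\nabla\Phi=0$, and thus $\Delta(w_0e)=-\frac1s\Phi^{-1/s-1}\Delta\Phi<0$. Such a point is not second-order critical. Moreover, $\inner{\nabla(w_0e)}{\nabla e}>0$ on $\partial K$. By continuity, this inequality holds on a shell $\{T_1\le e\le T\}$ with $0<T_1<T$.

\emph{Step 3. Stability.}
Let $K_1=\{e\le T_1\}$. We claim that there is $\eta>0$ such that, for every $\omega$ within $2\eta$ of $w_0$ in $C^2(K_1)$, the function $\omega e$ has no second-order critical point in $K_1\setminus\M$. For small $\eta$, all such $\omega$ satisfy $\omega\ge c_0>0$ and $\norm{\nabla\omega}\le C$. By~\eqref{eq:PL}, we get $\norm{\nabla(\omega e)}\ge c_0\sqrt{\kappa e}-Ce>0$ on a set $\{0<e<\epsilon\}$ that does not depend on $\omega$. On the compact set $\{\epsilon\le e\le T_1\}$, the claim follows from Step 2 by continuity, after reducing $\eta$.

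Polynomials are dense in $C^2(K)$. Choose a polynomial $w_1$ within $\eta$ of $w_0$, and close enough that $w_1>0$ on $K$ and $\inner{\nabla(w_1e)}{\nabla e}>0$ on the shell.

\emph{Step 4. Correction at infinity.}
Fix $T_2\in(T_1,T)$. For a large integer $j$, set
\[
\psi=w_1e+(e/T_2)^j=w\norm{h}^2,\qquad w=\big(w_1+e^{j-1}/T_2^j\big)\varrho^\ell .
\]
On $K_1$, the term $e^{j-1}/T_2^j$ tends to zero in $C^2$ as $j\to\infty$, so Step 3 applies to $\psi$. On the shell, $\inner{\nabla\psi}{\nabla e}>0$, so there is no critical point. On $\{e\ge T\}$, Lemma~\ref{lem:growth} and Step 1 provide $C_3$ and $a$ such that each of $1/\norm{\nabla e}$, $|w_1e|$, $\norm{\nabla(w_1e)}$ and $\varrho^D$ is at most $C_3e^a$. On that set,
\[
\psi\ge(e/T_2)^j-C_3e^a\qquad\textrm{and}\qquad\norm{\nabla\psi}\ge\frac{j\,(e/T_2)^{j-1}}{T_2\,C_3e^a}-C_3e^a .
\]
There we also have $e/T_2\ge T/T_2>1$. For large $j$, both right-hand sides are therefore at least $C_3e^a\ge\varrho^D$. In particular, $\psi$ has no critical point outside $K$. Finally, $w>0$ on $K$ because $w_1>0$ there, and $w>0$ outside $K$ because $\psi>0$ there.
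\end{proof}

\end{document}
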